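# On Bits and Bounded Regret: The Exact Regret–Information Trade-off and Its $\pi^2/6$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a repeated task can learn by trial and error, which costs regret, or from an outside source, which costs bits. We determine the exchange rate between the two. For every task with finitely many decisions and observed rewards, and for every prior, the least Bayesian regret attainable with $R>0$ nats of advice is $(\Phi(R)+o(1))\log T$. Here $\Phi$ is a distortion–rate function whose distortion is a Graves–Lai constant. Above a critical budget, given by the entropy of a confusion graph, the regret is bounded. For multi-armed bandits with independent arms, we prove that this budget never exceeds $\pi^2/6$ nats, about $2.37$ bits, whatever the number of arms, the priors and the reward distributions. The constant is exact: for atomless priors on the means, the critical budget tends to $\pi^2/6$ as the largest probability of an arm being optimal tends to zero. Finally, for smooth priors and vanishing budgets, we obtain the trade-off in closed form, extending Lai's $\log^2T$ law.

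## 1 Introduction

An agent that does not know which decision is best must try the others. In a stochastic multi-armed bandit (MAB), the cost of these trials never stops growing. It is of order $\log T$ on a fixed instance (Lai & Robbins, 1985), and of order $\log^2T$ on average over a smooth prior (Lai, 1987).

Some of this cost can be avoided by consulting an expert, a simulator or a pretrained model. Shufaro et al. (2025) proposed measuring such help by mutual information. They imagined a newcomer who tries to match an experienced agent by asking instead of playing, and they asked how exactly bits convert into regret. Their bounds are worst-case over priors, are of order $\sqrt T$, and leave a factor of $\sqrt{\log K}$ for $K$ decisions. Bounds of this type do not say what advice is worth in a particular task. We therefore ask:

*For a given task and prior, what is the least regret that a budget of information can buy, and how many bits make the regret stop growing?*

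Naming the best of $K$ symmetric arms takes $\log K$ nats, and one might expect that bounded regret needs nearly as much. It needs far less, because the agent decodes the advice with the help of its own observations. Playing the optimal decision is free, so its observation law can be learned to any accuracy at no cost. The advice only has to let the agent recognize the optimal decision while playing it.

### 1.1 Contributions

**An exact trade-off for every prior.** Theorem 3.1 gives the leading constant of the optimal Bayesian regret for every fixed budget $R>0$. It makes no regularity assumption on the prior or the observations, and it covers structured bandits, contextual bandits and tabular reinforcement learning (RL). Theorem 3.2 identifies the critical budget $R_c$ at which logarithmic regret gives way to bounded regret.

**A universal price for bounded regret.** Theorem 4.1 shows that $R_c\le\pi^2/6$ for every MAB with independent arms. It also shows that $R_c\to\pi^2/6$ for all atomless priors under which no arm is likely to be the best. Proposition 4.2 gives an explicit scheme with a finite-time guarantee.

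**The number of bits needed to catch up.** Theorem 5.1 gives the optimal regret in closed form for Gaussian bandits with smooth priors and vanishing budgets. It implies that the first $n$ of $T$ rounds of experience are worth $\sqrt{n/T}$ nats, up to a factor $T^{o(1)}$.

Section 2 describes the setting. Section 3 presents the general trade-off, Section 4 treats independent arms, and Section 5 treats vanishing budgets. Section 6 discusses related work and Section 7 concludes. Complete proofs are in the appendix.

## 2 Setting and Preliminaries

We use a Bayesian version of the framework of Foster et al. (2021). There are $K\ge2$ decisions, a Polish observation space $\mathcal O$, and a known Borel reward function $r:\mathcal O\to\mathbb R$. A *model* $M$ assigns to each decision $a\in[K]$ a law $M(a)$ on $\mathcal O$ under which $r$ is integrable. The set $\mathcal M$ of all models carries the topology of weak convergence. A *prior* $P$ is any Borel probability measure on $\mathcal M$.

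We write $\mu_M(a)=\int r\,dM(a)$ for the mean reward and $\Delta_M(a)=\max_b\mu_M(b)-\mu_M(a)$ for the gap. The set of optimal decisions is $\mathrm{Opt}(M)$, and $a^*=a^*(M)$ is its smallest element.

In each round, an algorithm picks a decision $a$ and receives a fresh observation from $M(a)$. If $N_a$ counts the plays of $a$ in $T$ rounds, the regret is
$$\mathrm{Reg}_T(M)=\sum_a\Delta_M(a)\,\mathbb E_M[N_a].$$

Before play, $M$ is drawn from $P$. A source that sees $M$ sends a *message* $Z$, drawn from a conditional law given $M$. The message takes finitely many values, with no bound on their number. On receiving $z$, the agent runs an algorithm whose regret we denote by $\mathrm{Reg}^z_T$. We study
$$\mathcal{BR}(T,R)=\inf\big\{\mathbb E[\mathrm{Reg}_T^Z(M)]:\ I(M;Z)\le R\big\}.\tag{1}$$
The infimum is over messages and algorithms, and both may depend on $P$ and $T$.

**Example 2.1 (Structured and contextual bandits).** In an MAB, $\mathcal O=\mathbb R$ and $r(o)=o$. Linear, Lipschitz or other structure is expressed by the support of $P$. With finitely many contexts, a decision is a map from contexts to arms, and an observation is a context together with a reward.

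**Example 2.2 (Episodic tabular RL).** A decision is a deterministic policy, an observation is a trajectory, and $r$ is its total reward. Several policies may be optimal.

**Information and message length.** The budget in (1) has a literal meaning. With shared randomness, a message carrying $b$ bits of mutual information can be sent by a prefix code of expected length at most $b+\log_2(b+1)+5$ (Li & El Gamal, 2018). No prefix code achieves less than $b$. When many independent tasks are encoded together, the length per task therefore tends to $b$.

**Additional notations.** Logarithms are natural and information is measured in nats. We write $h$ for the binary entropy, $\mathrm{KL}$ for relative entropy, and $\log_+=\max\{\log,0\}$. We set $0\cdot\infty=0$.

**Table 1:** The trade-off for a Gaussian MAB with a smooth prior, to leading order. The constant $\kappa$ is defined in Section 5.

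| Budget | Optimal Bayesian regret | Source |
|---|---|---|
| $R\le T^{-1/2}$ | $\frac\kappa2\log^2T$ | Theorem 5.1; Lai (1987) for $R=0$ |
| $T^{-1/2}\le R=o(1)$ | $2\kappa\log(1/R)\log(RT)$ | Theorem 5.1 |
| fixed $0<R<R_c$ | $\Phi(R)\log T$, with $\Phi(R)>0$ | Theorems 3.1 and 3.2 |
| fixed $R>R_c$ | $O(1)$ | Theorem 3.2 |
| $R\ge H(a^*)$ | $0$ | send $a^*$ |

## 3 The Exact Regret–Information Trade-off

We write $M\to M'$, and say that $M$ *can be confused with* $M'$, if
$$M'(a)=M(a)\ \text{ for all }a\in\mathrm{Opt}(M),\qquad\text{and}\qquad\mathrm{Opt}(M)\cap\mathrm{Opt}(M')=\emptyset .$$
An agent that plays optimally under $M$ can never rule out such an $M'$. For $M\in S\subseteq\mathcal M$, the constant of Graves & Lai (1997) is the cost of ruling out all such models in $S$:
$$c(M,S)=\inf_{n\in[0,\infty)^K}\Big\{\sum_an_a\Delta_M(a):\ \sum_an_a\mathrm{KL}(M(a)\|M'(a))\ge1\ \text{ for all }M'\in S\text{ with }M\to M'\Big\}.$$

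A *hint* is a message $S$ whose values are Borel subsets of $\mathcal M$, such that $M\in S$ almost surely. Define
$$\Phi(R)=\inf\big\{\mathbb E[c(M,S)]:\ S\text{ is a hint},\ I(M;S)\le R\big\}.\tag{2}$$
This is a distortion–rate function. It involves neither an algorithm nor a horizon.

**Theorem 3.1.** *For every prior, $\Phi$ is finite, convex and nonincreasing on $(0,\infty)$, and for every $R>0$,*
$$\lim_{T\to\infty}\frac{\mathcal{BR}(T,R)}{\log T}=\Phi(R).$$

The proof is in Appendices C.1–C.3. For the lower bound, we turn any message into a hint, namely the set of models on which the recommended algorithm does well. For the upper bound, the source simply names an optimal decision on a set of small prior probability, which costs almost no information. By Lusin's theorem, this set can absorb every irregularity of the problem, which is why no assumptions are needed. The theorem fails at $R=0$, where the regret can be of order $\log^2T$.

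We next locate the point at which $\Phi$ vanishes. Call a set $S$ *unambiguous* if it contains no pair with $M\to M'$, and let
$$R_c=\inf\big\{I(M;S):\ S\text{ is a hint whose values are unambiguous}\big\}.\tag{3}$$
The unambiguous sets are the independent sets of the graph that joins confusable models. Thus $R_c$ is the entropy of this graph in the sense of Körner (1973). One direction of the next theorem uses a mild assumption.

**Assumption 3.1.** For every $\delta>0$ there is a Borel set $G$ with $P(G)\ge1-\delta$ and $\sup_{M,M'\in G}\max_a\mathrm{KL}(M(a)\|M'(a))<\infty$.

This holds for every prior on unit-variance Gaussian bandits, and for every prior on Bernoulli bandits with means in $(0,1)$. It also holds when $\mathcal O$ is finite and the support of each $M(a)$ does not depend on $M$.

**Theorem 3.2.**

1. *If $R>R_c$, then $\sup_T\mathcal{BR}(T,R)<\infty$. The message and the algorithms can be chosen independently of $T$.*
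2. *If $0<R<R_c$ and Assumption 3.1 holds, then $\Phi(R)>0$, so that $\mathcal{BR}(T,R)=\Theta(\log T)$.*

The proof is in Appendix C.4.

Always $R_c\le H(a^*)$, and equality can hold. For example, take Gaussian arms and the uniform prior on the $K$ mean vectors $(1,2,\dots,k,0,\dots,0)$, $k\in[K]$. Each model can be confused with every later one. An unambiguous hint therefore determines the model, and $R_c=\log K$.

## 4 The Price of Bounded Regret for Independent Arms

We say that the arms are *independent* if the random laws $M(1),\dots,M(K)$ are independent under $P$. They need not be identically distributed or belong to a parametric family. Write $\theta_i=\mu_M(i)$.

**Theorem 4.1.** *Suppose that the arms are independent.*

1. *We have $R_c\le\pi^2/6$.*
2. *If each $\theta_i$ has an atomless law and $\delta=\max_i\mathbb P(a^*=i)$, then for an absolute constant $C$,*
$$R_c\ge\frac{\pi^2}6-C\sqrt\delta\,\log^2\frac2\delta .$$

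*In particular, for i.i.d. arms with atomless means, $R_c\to\pi^2/6$ as $K\to\infty$, uniformly over priors.*

Together with Theorem 3.2, this gives a sharp threshold. Any budget above $\pi^2/6$ nats yields bounded regret for every number of arms. Any budget below it leaves regret $\Omega(\log T)$ for Gaussian or Bernoulli arms with i.i.d. atomless means, once $K$ is large enough. We outline both directions here, and give the proofs in Appendices D.1 and D.2.

**Sufficiency.** The source sends one threshold for each arm. For arm $i$, it redraws the other means from the prior and takes their maximum. It conditions this draw so that $\theta_i$ beats the threshold exactly when arm $i$ is truly the best. Each arm can then be checked on its own.

With $p_i=\mathbb P(a^*=i\mid\theta_i)$, the information in the thresholds is at most
$$\sum_i\mathbb E[h(p_i)]\le\int_0^1\frac{h(u)}u\,du=\frac{\pi^2}6.$$

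**Necessity.** Reveal the top few arms in increasing order of their means. An unambiguous hint tells us, as each arm appears, whether it is the last. The next step of the revelation tells us the same thing. By the chain rule, the hint must pay for the conditional entropy of each of these bits. The entropies sum, in the limit, to the same integral.

The bound in Theorem 3.2 comes from compactness. For the threshold scheme it can be made explicit.

**Proposition 4.2.** *Suppose that the arms are independent, the rewards are $1$-sub-Gaussian, and each $\theta_i$ has a density on $[0,1]$ bounded by $B$. There is an absolute constant $C$ such that for all $\varepsilon\in(0,1/2]$ and all $T$,*
$$\mathcal{BR}\Big(T,\frac{\pi^2}6+\varepsilon\Big)\le\frac{CB^2K^2}{\varepsilon}\log^2\frac{BK}\varepsilon .$$

The algorithm cycles through the arms, and stays with each one for as long as its rewards keep up with its threshold. The proof is in Appendix D.3.

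## 5 Vanishing Budgets and Catching Up

For smooth priors, Theorem 3.1 shows that any positive budget reduces the regret from order $\log^2T$ to $O(\log T)$. We now describe this transition.

Let arm $i$ have law $\mathcal N(\theta_i,1)$, and let $\theta$ have a continuous positive density $f$ on $[0,1]^K$. Write $y_j=\max_{i\ne j}\theta_i$, and let $(\theta_{-j},x)$ be the vector $\theta$ with coordinate $j$ replaced by $x$. Define
$$\kappa_j=\int_{[0,1]^{K-1}}f(\theta_{-j},y_j)\,d\theta_{-j},\qquad\kappa=\sum_j\kappa_j .$$

**Theorem 5.1.** *Let $T\to\infty$ and $R\to0$, with $R\ge0$, at any relative speed. Put $\rho=\max\{R,T^{-1/2}\}$. Then*
$$\mathcal{BR}(T,R)=(2\kappa+o(1))\,\log(1/\rho)\,\log(\rho T).$$

The proof is in Appendix E. It shows that scarce information is best spent on resolving near-ties, with gaps below about $R$. Letting $R\to0$ slowly and applying Theorem 3.1 gives $\Phi(R)\sim2\kappa\log(1/R)$.

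We can now answer the catch-up question in this model. Let $n=\lfloor T^\alpha\rfloor$ with $0<\alpha<1$. Suppose that an experienced agent has no advice, and that its algorithm is optimal to leading order at both horizons $n$ and $T$. Its regret after round $n$ is then $(\frac\kappa2(1-\alpha^2)+o(1))\log^2T$.

**Corollary 5.2.** *A newcomer who starts after round $n$ with $\sqrt{n/T}$ nats of advice has the same remaining regret as the experienced agent, to leading order. For every $\gamma>0$, a newcomer with $T^{-\gamma}\sqrt{n/T}$ nats has a strictly larger leading constant.*

*Proof.* With $R=T^{-\beta}$ and $0<\beta\le1/2$, the coefficient of $\log^2T$ in Theorem 5.1 is $2\kappa\beta(1-\beta)$. For $\beta>1/2$ it stays at $\kappa/2$. The coefficient is strictly increasing on $(0,1/2]$ and equals $\frac\kappa2(1-\alpha^2)$ at $\beta=(1-\alpha)/2$. ∎

## 6 Related Work

**Information and regret.** Russo & Van Roy (2016) bound the regret of Thompson sampling by $O(\sqrt{KTH(a^*)})$. Shufaro et al. (2025) posed the trade-off question and gave worst-case bounds in terms of information about the optimal decision. Shufaro et al. (2026) apply these bounds to the entropy that remains after a recommendation, again up to $\sqrt{\log K}$. Our formulation differs: we fix the prior, charge only for the external message, and count all of its information about the model. Rate–distortion theory was used by Russo & Van Roy (2022) and Arumugam & Van Roy (2021) to choose a learning target. There the distortion measures the suboptimality of a decision, while in (2) it is the cost of the exploration that remains.

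**Asymptotically optimal regret.** The constant $c(M,S)$ is due to Graves & Lai (1997). Dong & Ma (2023) and Wagenmaker & Foster (2023) attain it in general decision making, for a fixed class satisfying regularity conditions. Our upper bound uses the estimate, test and commit design of this literature. The new point is that the class is chosen by the source and may be an arbitrary Borel set. Lai (1987) found the $\log^2T$ law, and Atsidakou et al. (2023) gave finite-time upper bounds of that order. The index policy in Appendix E.1 is a variant of those of Lai (1987) and Ménard & Garivier (2017).

**Bounded regret.** A known value separating the best mean from the others allows bounded regret (Lai & Robbins, 1984; Bubeck et al., 2013). Lattimore & Munos (2014) and Jun & Zhang (2020) study bounded regret in structured classes where the optimal arm is informative enough. Degenne et al. (2018) obtain it from free side observations. These works take the extra knowledge as given and do not minimize its information content.

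**Zero-error coding and thresholds.** Graph entropy is due to Körner (1973), and Orlitsky & Roche (2001) used a conditional version for computing with side information. Comparison with a random threshold goes back at least to Cover (1987). Arrow et al. (1981) showed that a bounded expected number of threshold questions isolates the maximum of an i.i.d. sample. Combined with the results on separating values, this already suggests a budget of $O(1)$ for i.i.d. arms. To our knowledge, the exact constant, its validity for all independent priors, and the converse over all forms of advice are new.

## 7 Conclusions and Future Work

For a fixed prior, the relation between bits and regret has an exact description. A fixed budget $R$ gives regret $\Phi(R)\log T$ to leading order, and the regret becomes bounded above a graph entropy. With independent arms, $\pi^2/6$ nats is the sharp universal threshold, although naming the best arm may take $\log K$.

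**Limitations.** Except for Proposition 4.2, our regret bounds are asymptotic in $T$ or have constants that depend on the prior in an unspecified way. They do not address the worst-case $\sqrt T$ regime. We assume finitely many decisions and observed rewards, which excludes partial monitoring. The source knows the model exactly, so for a less informed source only our lower bounds carry over. We leave open the exact value of $R_c$ for a given finite $K$, the precise growth of the regret at $R=R_c$, and the best dependence on $K$ in Proposition 4.2.

## A Table of Notations

| Notation | Description |
|---|---|
| $M(a)$, $\mu_M(a)$, $\Delta_M(a)$ | Observation law, mean reward and gap of decision $a$ |
| $\mathrm{Opt}(M)$, $a^*$ | The optimal decisions, and the smallest of them |
| $\mathcal{BR}(T,R)$ | Least Bayesian regret with $R$ nats of advice |
| $M\to M'$ | $M$ can be confused with $M'$ |
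| $c(M,S)$ | Graves–Lai constant of $M$ within $S$ |
| $\Phi(R)$, $R_c$ | Trade-off function (2) and critical budget (3) |
| $\mathcal M_a$ | The set of models for which $a$ is optimal |
| $\omega(\delta)$ | $h(\delta)+\delta\log K$ |
| $\psi(u)$ | $h(u)/u$ |

## B Useful Properties of Hints

We use three standard facts.

**(F1)** On a Polish space, $\mathrm{KL}(\nu\|\nu')=\sup_f\{\int f\,d\nu-\log\int e^f d\nu'\}$, where $f$ ranges over bounded continuous functions. In particular, $\mathrm{KL}$ is jointly lower semicontinuous (Dupuis & Ellis, 1997, Lemma 1.4.3).

**(F2)** For any algorithm, any models $M,M'$, and any event $E$ determined by the first $T$ rounds,
$$\mathbb P_M(E^c)+\mathbb P_{M'}(E)\ge\tfrac12\exp\Big(-\sum_a\mathbb E_M[N_a]\,\mathrm{KL}(M(a)\|M'(a))\Big)$$
(Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

**(F3)** Given a Borel probability measure on a Polish space, a measurable map into a separable metric space is continuous on compact sets of measure arbitrarily close to one. Analytic sets are universally measurable (Kechris, 1995, Theorems 17.12 and 21.10).

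For Borel $S$, the function $c(\cdot,S)$ is universally measurable. Indeed, its infimum can be restricted to rational $n$, and the set of models for which a given $n$ is infeasible is the projection of a Borel set. Hence (2) is well defined.

Each set $\mathcal M_a$ is unambiguous, so $c(M,\mathcal M_a)=0$ for $M\in\mathcal M_a$.

**Lemma B.1 (Rare exceptions are cheap).** *Let $Z$ be a message, and let $G_z$ be Borel sets with $\mathbb P(M\notin G_Z)\le\delta\le1/2$. Let $Z'$ equal $Z$ if $M\in G_Z$, and let it be the instruction "play $a^*(M)$" otherwise. Then*
$$I(M;Z')\le I(M;Z)+\omega(\delta).$$
*The same bound holds for the hint that equals $G_Z$ if $M\in G_Z$ and $\mathcal M_{a^*(M)}$ otherwise.*

*Proof.* Let $W=0$ if $M\in G_Z$, and $W=a^*(M)$ otherwise. Both messages are functions of $(Z,W)$. Moreover, $I(M;Z,W)\le I(M;Z)+H(W)$ and $H(W)\le\omega(\delta)$. ∎

Call a compact set $\mathcal C\subseteq\mathcal M$ *regular* if, on $\mathcal C$, the means are continuous and $\mathrm{Opt}$ is locally constant. Gaps are bounded on a regular set. By (F3), every Borel set of full measure contains regular sets of measure arbitrarily close to one. These can be chosen so that a given almost surely finite measurable function is also finite and continuous on them.

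**Lemma B.2.** *$\Phi$ is finite, convex and nonincreasing on $(0,\infty)$, and hence continuous there.*

*Proof.* Monotonicity is clear. Choosing between two hints with an independent coin averages their costs, and the information is at most the average of the two. This gives convexity.

Let $\mathcal C$ be regular. The pairs in $\mathcal C^2$ with disjoint optimal sets form a compact set. On it, $\sum_a\mathrm{KL}(M(a)\|M'(a))$ is positive and lower semicontinuous, so it is at least some $\gamma>0$. Thus $n\equiv1/\gamma$ is always feasible, and $c(\cdot,\mathcal C)$ is bounded on $\mathcal C$.

Now choose $\delta\le1/2$ with $\omega(\delta)\le R$, and $\mathcal C$ with $P(\mathcal C)\ge1-\delta$. Lemma B.1, applied to a constant message, gives $\Phi(R)<\infty$. ∎

## C Proofs for Section 3

### C.1 Local tests

**Lemma C.1.** *Let $\mathcal C$ be regular, $M_0\in\mathcal C$, $A=\mathrm{Opt}(M_0)$ and $\varepsilon>0$. Let $n$ be feasible for $c(M_0,\mathcal C)$. Then there are constants $L,b,\gamma>0$ and a neighborhood $V$ of $M_0$, open in $\mathcal C$, with the following property.*

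*Put $w_a=L$ for $a\in A$ and $w_a=(1+\varepsilon)n_a$ otherwise. For every $\ell\ge1$, there is a test using $\lceil w_a\ell\rceil$ samples of each decision $a$ such that:*

1. *under any $M\in V$, it rejects with probability at most $be^{-\gamma\ell}$;*
2. *under any $M\in\mathcal C$ with $A\not\subseteq\mathrm{Opt}(M)$, it accepts with probability at most $be^{-\ell}$.*

*Proof.* The set $\mathcal D=\{M\in\mathcal C:A\not\subseteq\mathrm{Opt}(M)\}$ is compact. Let
$$J_L(M)=\sum_aw_a\mathrm{KL}(M_0(a)\|M(a)).$$
This is lower semicontinuous in $M$ and nondecreasing in $L$.

Take $M\in\mathcal D$. If $M$ differs from $M_0$ on $A$, then $J_L(M)\to\infty$ as $L\to\infty$. Otherwise, all decisions in $A$ have the same mean under $M$, so all of them are suboptimal. In that case $M_0\to M$, and $J_L(M)\ge1+\varepsilon$. The increasing open sets $\{J_L>1\}$ therefore cover $\mathcal D$, and we fix an $L$ with $J_L>1$ on $\mathcal D$.

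For a tuple $f=(f_a)$ of bounded continuous functions, define the continuous maps
$$u_f(M)=\sum_aw_a\int f_a\,dM(a),\qquad v_f(M)=\sum_aw_a\log\int e^{f_a}dM(a).$$
By (F1), $J_L(M)=\sup_f\{u_f(M_0)-v_f(M)\}$. Compactness gives a finite family $\mathcal F$ and a $\sigma>0$ such that
$$\max_{f\in\mathcal F}\{u_f(M_0)-v_f(M)\}\ge1+2\sigma\qquad\text{for all }M\in\mathcal D.$$

Let $X_f$ be the sum of $f_a(o)$ over all samples $(a,o)$. The test accepts if $X_f\ge(u_f(M_0)-2\sigma)\ell$ for every $f\in\mathcal F$.

Uniformly in $M$, we have $\log\mathbb E_Me^{X_f}=\ell v_f(M)+O(1)$. Markov's inequality for the maximizing $f$ gives claim 2.

Let $V=\{M\in\mathcal C:u_f(M)>u_f(M_0)-\sigma\text{ for all }f\in\mathcal F\}$. Since $\mathbb E_MX_f=\ell u_f(M)+O(1)$, Hoeffding's inequality and a union bound give claim 1. ∎

### C.2 Proof of the upper bound in Theorem 3.1

**Lemma C.2.** *Let $\mathcal C$ be regular, let $g$ be continuous on $\mathcal C$ with $g\ge c(\cdot,\mathcal C)$, and let $\varepsilon>0$. There are algorithms, one for each $T$, such that uniformly over $M\in\mathcal C$,*
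$$\mathrm{Reg}_T(M)\le(1+\varepsilon)(g(M)+\varepsilon)\log T+o(\log T).$$

*Proof.* For each $M_0\in\mathcal C$, choose a feasible $n$ with $\sum_an_a\Delta_{M_0}(a)<g(M_0)+\varepsilon$, and apply Lemma C.1. Shrink $V$ so that every $M\in V$ satisfies $\mathrm{Opt}(M)=A$ and $\sum_an_a\Delta_M(a)<g(M)+\varepsilon$. Take a finite subcover $V_1,\dots,V_N$, with optimal sets $A_j$ and common constants $b,\gamma$.

*Estimation.* The weak topology is metrized by
$$d(M,M')=\sum_a\sum_{k\ge1}2^{-k}\Big|\int\varphi_k\,dM(a)-\int\varphi_k\,dM'(a)\Big|$$
for suitable continuous functions with $|\varphi_k|\le1$. Sample each decision $m=\lceil\sqrt{\log T}\rceil$ times. The empirical model satisfies $\mathbb E_Md(\hat M,M)\le K/\sqrt m$.

Choose $\lambda>0$ so that every ball of radius $\lambda$ in $\mathcal C$ lies in some $V_j$, and fix a finite $\lambda/4$-net of $\mathcal C$. Find the net point closest to $\hat M$, and select a $j$ such that $V_j$ contains the $\lambda$-ball around that point. If $d(\hat M,M)<\lambda/4$, then $M\in V_j$. This has probability $1-o(1)$, uniformly in $M$.

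*Testing.* Run test $j$ with $\ell=\log T$ on fresh samples. If it accepts, play a decision in $A_j$ until the end. Otherwise, move cyclically to the next index and repeat.

*Regret.* We may let the tests continue beyond round $T$, since this only adds regret. For large $T$, at least one test in every cycle accepts with probability at least $1/2$. From any point on, the expected number of further tests is therefore at most $2N$. The probability of committing to a suboptimal decision is at most $2Nb/T$, which contributes $O(1)$.

Estimation costs $o(\log T)$, and every test costs $O(\log T)$. With probability $1-o(1)$, the first index is correct and its test accepts. That test then costs at most $(1+\varepsilon)(g(M)+\varepsilon)\log T+O(1)$. The remaining event contributes $o(1)\cdot O(\log T)$. ∎

Now let $0<\varepsilon<R$. Take a hint $S$ with $I(M;S)\le R-\varepsilon$ and $\mathbb E[c(M,S)]\le\Phi(R-\varepsilon)+\varepsilon$. Choose $\delta\le1/2$ with $\omega(\delta)\le\varepsilon$.

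For each value $s$ of $S$, choose a regular $\mathcal C_s\subseteq s$ with $\mathbb P(M\in\mathcal C_s\mid S=s)\ge1-\delta$, on which $g_s=c(\cdot,s)$ is finite and continuous. Since $\mathcal C_s\subseteq s$, we have $c(\cdot,\mathcal C_s)\le g_s$.

Send the message of Lemma B.1 for the sets $\mathcal C_s$. Its information is at most $R$. On receiving $s$, use Lemma C.2. On receiving an instruction, follow it, at no regret. This gives
$$\limsup_{T\to\infty}\frac{\mathcal{BR}(T,R)}{\log T}\le(1+\varepsilon)(\Phi(R-\varepsilon)+2\varepsilon).$$
Let $\varepsilon\to0$ and use Lemma B.2. ∎

### C.3 Proof of the lower bound in Theorem 3.1

For each large $T$, take a message with $I(M;Z)\le R$ and algorithms whose Bayesian regret $\mathcal B_T$ is at most $\mathcal{BR}(T,R)+1$. By Appendix C.2, $\mathcal B_T=O(\log T)$. Define
$$G_z=\big\{M:\ \mathrm{Reg}^z_T(M)\le\log^2T,\ \text{ and all nonzero gaps of }M\text{ are at least }1/\log T\big\}.$$
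The prior is fixed, so the condition on gaps fails with probability $o(1)$. Together with Markov's inequality, this gives $\delta_T:=\mathbb P(M\notin G_Z)\to0$.

Let $M,M'\in G_z$ with $M\to M'$, and run algorithm $z$. Let $E$ be the event that decisions in $\mathrm{Opt}(M)$ are played at least $T/2$ times. By the definition of $G_z$, both $\mathbb P_M(E^c)$ and $\mathbb P_{M'}(E)$ are at most $2\log^3T/T$. By (F2),
$$\sum_a\mathbb E_M[N_a]\,\mathrm{KL}(M(a)\|M'(a))\ge\ell_T:=\log\frac T{8\log^3T}.$$
Thus $n_a=\mathbb E_M[N_a]/\ell_T$ is feasible for $c(M,G_z)$. Hence $\mathrm{Reg}_T^z(M)\ge\ell_T\,c(M,G_z)$ for every $M\in G_z$.

The hint $S$ of Lemma B.1 therefore satisfies
$$\mathcal B_T\ge\ell_T\,\mathbb E[c(M,S)]\ge\ell_T\,\Phi(R+\omega(\delta_T)).$$
Since $\ell_T\sim\log T$ and $\Phi$ is continuous at $R$, the lower bound follows. ∎

### C.4 Proof of Theorem 3.2

*Part 1.* Take an unambiguous hint with information strictly below $R$. Pass to regular subsets as in Appendix C.2. It then suffices to find, for a regular unambiguous $\mathcal C$, one algorithm whose regret is bounded over all $T$ and all $M\in\mathcal C$.

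Here $n=0$ is always feasible. Lemma C.1 gives a finite cover $V_1,\dots,V_N$ in which test $j$ plays only decisions in $A_j$. Choose an integer $\ell_0\ge1$ with $\sum_{\ell\ge\ell_0}be^{-\gamma\ell}\le1/2$.

The algorithm visits the indices cyclically. During a visit to $j$, it runs test $j$ on fresh samples with $\ell=\ell_0,\ell_0+1,\dots$, and it leaves at the first rejection.

If $A_j\subseteq\mathrm{Opt}(M)$, the visit causes no regret. Otherwise, level $\ell+1$ is reached with probability at most $be^{-\ell}$, so the expected length of the visit is bounded by a constant. A visit with $M\in V_j$ lasts forever with probability at least $1/2$. The expected number of visits is therefore at most $2N$, and the regret is bounded.

*Part 2.* Suppose that $\Phi(R)=0$, and let $0<\delta\le1/4$. By Assumption 3.1, there are $L,\eta>0$ and a Borel set $G$ with $P(G)\ge1-\delta$, on which all pairwise divergences are at most $L$ and all nonzero gaps are at least $\eta$.

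If $M,M'\in s\cap G$ and $M\to M'$, every $n$ feasible for $c(M,s)$ has $\sum_{a\notin\mathrm{Opt}(M)}n_a\ge1/L$. Thus $c(M,s)\ge\eta/L$. It follows that the set
$$\{M\in s\cap G:\ c(M,s)<\eta/L\}$$
is unambiguous. Let $G_s$ be a Borel subset of it with the same prior measure.

Choose a hint with $I(M;S)\le R$ and $\mathbb E[c(M,S)]\le\delta\eta/L$. By Markov's inequality, $\mathbb P(M\notin G_S)\le2\delta$. Lemma B.1 gives $R_c\le R+\omega(2\delta)$. Letting $\delta\to0$ shows that $R_c\le R$. ∎

## D Proofs for Section 4

The function $\psi(u)=h(u)/u$ satisfies $\psi(1)=0$ and $\psi'(u)=u^{-2}\log(1-u)$. It is therefore decreasing, and integration by parts gives
$$\int_0^1\psi(u)\,du=-\int_0^1\frac{\log(1-u)}u\,du=\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}6.\tag{4}$$

### D.1 Proof of Theorem 4.1, part 1

Order pairs by $(x,i)\prec(y,j)$ if $x<y$, or if $x=y$ and $i>j$. The largest of the pairs $(\theta_i,i)$ is $V=(\theta_{a^*},a^*)$. Let $\Gamma(v)=\mathbb P(V\preceq v)$. As for any distribution function, $\mathbb P(\Gamma(V)\le u)\le u$.

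Define the nondecreasing functions
$$p_i(x)=\mathbb P\big((\theta_j,j)\prec(x,i)\text{ for all }j\ne i\big).$$
Then $p_i(x)\ge\Gamma(x,i)$. By independence, $p_i(\theta_i)=\mathbb P(a^*=i\mid\theta_i)$. Since $\psi$ is decreasing, (4) gives
$$\sum_i\mathbb E[h(p_i(\theta_i))]=\mathbb E[\psi(p_{a^*}(\theta_{a^*}))]\le\mathbb E[\psi(\Gamma(V))]\le\frac{\pi^2}6.\tag{5}$$

Fix an integer $n\ge4$, and let $m_i(x)=\lfloor(n-2)p_i(x)\rfloor+1\in\{1,\dots,n-1\}$. Then
$$m_i\ge(n-2)p_i,\qquad n-m_i\ge(n-2)(1-p_i).\tag{6}$$
Given $M$, draw $Z_1,\dots,Z_K$ independently. If $i=a^*$, let $Z_i$ be uniform on $\{1,\dots,m_i(\theta_i)\}$. Otherwise, let it be uniform on $\{m_i(\theta_i)+1,\dots,n\}$.

Mutual information is at most the expected divergence of the conditional law from any fixed law. Taking the uniform law on $[n]^K$ and using (5) and (6),
$$I(M;Z)\le\sum_i\mathbb E\Big[p_i\log\frac n{m_i}+(1-p_i)\log\frac n{n-m_i}\Big]\le\frac{\pi^2}6+K\log\frac n{n-2}.\tag{7}$$
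Here $p_i$ and $m_i$ are evaluated at $\theta_i$.

Let $S_z$ be the set of models $M$ such that, for every $i$,
$$z_i\le m_i(\mu_M(i))\iff i=a^*(M).$$
Then $S_Z$ is a hint. If $M,M'\in S_z$ agree at $i=a^*(M)$, then $z_i\le m_i(\mu_{M'}(i))$, so $a^*(M')=i$. Thus $S_z$ is unambiguous. Letting $n\to\infty$ in (7) completes the proof. ∎

### D.2 Proof of Theorem 4.1, part 2

Since $R_c\ge0$, we may assume that $\delta$ is smaller than an absolute constant. Let $S$ be any hint with unambiguous values. The means are almost surely distinct.

*Step 1: the hint recognizes the best arm.* For each value $s$, define the analytic sets
$$\mathcal A_i(s)=\{M'(i):\ M'\in s,\ \mathrm{Opt}(M')=\{i\}\}.$$
Almost surely,
$$M(i)\in\mathcal A_i(S)\iff i=a^*.\tag{8}$$
If $i=a^*$, then $M$ itself is a witness. If $i\ne a^*$, a witness $M'$ would satisfy $M'\to M$, which is impossible in an unambiguous set.

*Step 2: the chain rule.* Let $F_j$ be the distribution function of $\theta_j$, and let $F=\prod_jF_j$. Put $u_0=\sqrt\delta$ and choose $x_0$ with $F(x_0)=u_0$.

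Let $N$ be the number of arms with mean above $x_0$, and list these arms in increasing order of their means. For $k\le N$, let $Y_k=(i,M(i))$, where $i$ is the $k$-th listed arm. For $k>N$, let $Y_k=\emptyset$. Put $X_k=\mathbf 1\{N=k\}$ for $k\in[K]$.

By (8), $X_k$ is almost surely a function of $(Y_k,S)$. It is also a function of $(Y_k,Y_{k+1})$. The chain rule and data processing give
$$I(M;S)\ge\sum_{k=1}^KI(Y_{k+1};S\mid Y_1,\dots,Y_k)\ge\sum_{k=1}^KH(X_k\mid Y_1,\dots,Y_k)=\sum_{k=1}^K\mathbb E[X_k\psi(q_k)],\tag{9}$$
where $q_k=\mathbb P(X_k=1\mid Y_1,\dots,Y_k)$.

*Step 3: the conditional probabilities.* Suppose that $Y_k\ne\emptyset$ and that its arm has mean $x$. Given $Y_1,\dots,Y_k$, the arms not yet listed are independent, each conditioned to have its mean outside $(x_0,x]$. Therefore
$$q_k=\prod_{j\text{ not yet listed}}\frac{F_j(x_0)}{F_j(x_0)+1-F_j(x)}\le\prod_{j\text{ not yet listed}}F_j(x).$$
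The inequality uses $\alpha/(\alpha+1-\beta)\le\beta$ for $0<\alpha\le\beta\le1$.

On the event $X_k=1$, we have $x=\theta_{a^*}$, and the arms not yet listed are those with $\theta_j\le x_0$. Hence $q_k\le Ue^W$ on this event, where
$$U=F(\theta_{a^*}),\qquad W=\sum_j\mathbf 1\{\theta_j>x_0\}\log\frac1{F_j(x_0)}.$$
The variable $U$ is uniform on $[0,1]$, and $U>u_0$ implies $N\ge1$. So (9) yields
$$I(M;S)\ge\mathbb E\big[\mathbf 1\{U>u_0\}\,\psi(\min\{1,Ue^W\})\big].\tag{10}$$

*Step 4: removing $W$.* Arm $j$ is optimal whenever it alone exceeds $x_0$. Thus $(1-F_j(x_0))u_0\le\delta$, and
$$\mathbb E[W]\le\frac\delta{u_0}\sum_j\log\frac1{F_j(x_0)}=\frac{\sqrt\delta}2\log\frac1\delta.$$

Let $\chi(t)=\psi(e^{-t})$ for $t\ge0$. Then $\chi(0)=0$ and $\chi'(t)=\sum_{k\ge1}e^{-(k-1)t}/k$. So $\chi$ is increasing and concave, and hence subadditive. This gives $\psi(\min\{1,Ue^W\})\ge\psi(U)-\chi(W)$. By (4), (10) and Jensen's inequality,
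$$I(M;S)\ge\frac{\pi^2}6-\int_0^{u_0}\psi(u)\,du-\chi(\mathbb E[W]).$$
Finally, $\psi(u)\le\log(e/u)$, and $\chi(t)=O(t\log(1/t))$ as $t\to0$. Both error terms are $O(\sqrt\delta\log^2(1/\delta))$. For i.i.d. arms, $\delta=1/K$. ∎

### D.3 Proof of Proposition 4.2

Use the message of Appendix D.1, with $n$ so large that (7) is at most $\pi^2/6+\varepsilon/2$. Define thresholds
$$\tau_i=\inf\{x\in[-1,2]:m_i(x)\ge Z_i\},$$
with $\inf\emptyset=2$. Since $m_i$ is nondecreasing, $\theta_i\ge\tau_i$ for $i=a^*$, and $\theta_i\le\tau_i$ otherwise.

Let $d_i=|\theta_i-\tau_i|\le2$. By (6), $\mathbb P(Z_i=z\mid\theta_i)\le1/(n-2)\le2/n$ for every $z$. Summing over $z$ gives
$$\mathbb P(d_i<x)\le4Bx\qquad\text{for all }x>0.\tag{11}$$

Take $\delta=c_0\varepsilon/\log(K/\varepsilon)$, with an absolute constant $c_0$ small enough that $\delta\le1/2$ and $\omega(\delta)\le\varepsilon/2$. Put $\eta=\delta/(4BK)$. If $\min_id_i<\eta$, the source names the best arm. By (11) and Lemma B.1, the budget is respected.

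Otherwise, the agent visits the arms cyclically. It leaves arm $i$ when the sum $\Sigma_t$ of $(\text{reward}-\tau_i)$ over the current visit drops below $-1/\eta$.

For the best arm, $e^{-2\eta\Sigma_t}$ is a supermartingale. By Ville's inequality, a visit to it ends with probability at most $e^{-2}$. Hence each arm is visited at most twice in expectation.

For any other arm and $t\ge2/(\eta d_i)$, the visit lasts more than $t$ rounds with probability at most $e^{-td_i^2/8}$. Since $\eta\le d_i\le2$, its expected length is $O(1/(\eta d_i))$.

Gaps are at most one, and (11) gives
$$\mathbb E\Big[\frac{\mathbf 1\{d_i\ge\eta\}}{d_i}\Big]\le\int_\eta^\infty\frac{\mathbb P(d_i<x)}{x^2}\,dx\le1+4B\log\frac1\eta.$$
The Bayesian regret is therefore $O(BK\eta^{-1}\log(1/\eta))$. Substituting $\eta$ proves the claim. ∎

## E Proofs for Section 5

Write $\Delta_j=(y_j-\theta_j)_+$ for the gap of arm $j$. On $(0,1]$ it has the bounded density
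$$g_j(x)=\int f(\theta_{-j},y_j-x)\,\mathbf 1\{y_j\ge x\}\,d\theta_{-j},$$
and $g_j(x)\to\kappa_j$ as $x\to0$. For $0<x\le1$, let
$$\Lambda(x)=\int_x^1\frac{2\log_+(Tu^2)}u\,du .$$
Then
$$\Lambda(\rho)=2\log(1/\rho)\log(\rho T)\ge\log(1/\rho)\log T,\qquad|\Lambda(x)-\Lambda(x')|\le2\log T\,\big|\log(x/x')\big|.\tag{12}$$
In particular, $\log T=o(\Lambda(\rho))$. Multiplying $\rho$ by a fixed power of $\log(1/\rho)$ changes $\Lambda(\rho)$ by a factor $1+o(1)$.

We must show that $\mathcal{BR}(T,R)\sim\kappa\Lambda(\rho)$. Fix $\varepsilon\in(0,1/4)$. Implicit constants below may depend on $\varepsilon$, $K$ and $f$.

### E.1 Proof of the upper bound in Theorem 5.1

**Lemma E.1.** *There is an algorithm such that, for every $\theta$ and every suboptimal arm $j$,*
$$\mathbb E_\theta[N_j]\le\frac{2(1+\varepsilon)(1-2\varepsilon)^{-2}\log_+(T\Delta_j^2)+C_\varepsilon}{\Delta_j^2}.$$

*Proof.* Play each arm once. Afterwards, play an arm of largest index. The index of an arm with $n$ samples is its empirical mean plus the bonus $\sqrt{2(1+\varepsilon)\log(T/n)/n}$.

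Let $x=\varepsilon\Delta_j$, and let $E$ be the event that the index of $a^*$ is at most $\theta_{a^*}-x$ for some $n\le T$. Split the values of $n$ into blocks $(m/(1+\varepsilon),m]$, where $m=T(1+\varepsilon)^{-k}$ and $k\ge0$. Within a block, $E$ requires the centered reward sum to fall to $-\sqrt{2m\log(T/m)}-mx/2$ or below. By the Gaussian maximal inequality, this has probability at most $(m/T)e^{-mx^2/8}$. Summing over the geometric sequence of blocks gives $T\,\mathbb P(E)=O(1/x^2)$.

Let $n_0=2(1+\varepsilon)(1-2\varepsilon)^{-2}\max\{1,\log(T\Delta_j^2)\}/\Delta_j^2$. For $n\ge n_0$ we have $T/n\le T\Delta_j^2$, so the bonus is at most $(1-2\varepsilon)\Delta_j$. Outside $E$, arm $j$ can then be played only if its empirical mean exceeds $\theta_j+x$. The expected number of such $n$ is at most $\sum_{n\ge1}e^{-nx^2/2}\le2/x^2$. Thus
$$\mathbb E_\theta[N_j]\le1+n_0+T\,\mathbb P(E)+2/x^2.\qquad∎$$

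If $R\ge T^{-1/2}$, put $\eta=\rho/\log^2(1/\rho)$. The source names the best arm whenever some gap lies in $(0,\eta)$. This event has probability $O(\eta)$. By Lemma B.1, the information is $O(\eta\log(1/\eta))$, which is eventually at most $R$.

If $R<T^{-1/2}$, put $\eta=\rho$ and send nothing. Arms with gaps below $\eta$ then contribute $O(T\eta^2)=O(1)$.

In both cases, the agent runs the algorithm of Lemma E.1 unless it is told the best arm. Integrate the lemma's bound, multiplied by the gap, against $g_j$ over $[\eta,1]$. We have $g_j\le(1+\varepsilon)\kappa_j$ on a fixed neighborhood of zero. The gaps outside this neighborhood and the term $C_\varepsilon$ contribute $O(\log T)$. Hence
$$\mathcal{BR}(T,R)\le\frac{(1+\varepsilon)^2}{(1-2\varepsilon)^2}\,\kappa\Lambda(\eta)+O(\log T).$$
Apply (12) and let $\varepsilon\to0$. ∎

### E.2 Proof of the lower bound in Theorem 5.1

Take a message with $I(\theta;Z)\le R$ and algorithms with Bayesian regret $\mathcal B\le\mathcal{BR}(T,R)+1$. By Appendix E.1, $\mathcal B=O(\log^2T)$.

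*Step 1: decoupling the message.* Let $\nu$ be the product of the marginal laws of $\theta$ and $Z$. Let $\lambda(\theta,z)$ be the density of the joint law with respect to $\nu$. Then
$$R\ge\int(\lambda\log\lambda-\lambda+1)\,d\nu.$$
The integrand is nonnegative, and it is at least $\varepsilon^2/2$ where $\lambda<1-\varepsilon$. Therefore
$$\nu(\lambda<1-\varepsilon)\le\frac{2R}{\varepsilon^2},\qquad\mathcal B\ge(1-\varepsilon)\int_{\lambda\ge1-\varepsilon}\mathrm{Reg}^z_T(\theta)\,d\nu.\tag{13}$$

Let $s_0=\rho\log(1/\rho)$. For $s\ge s_0$, call $(\theta,z)$ *$s$-good* if $\lambda(\theta,z)\ge1-\varepsilon$ and $\mathrm{Reg}_T^z(\theta)\le\log^3T/s$. By (13) and Markov's inequality, uniformly in $s\ge s_0$,
$$\nu(\text{not }s\text{-good})\le\frac{2R}{\varepsilon^2}+O\Big(\frac s{\log T}\Big)=o(s).\tag{14}$$

*Step 2: one scale of gaps.* Define
$$\Omega_{j,s}=\{\theta:\ y_j\le1-2s,\ \ s\le\Delta_j<2s\}.$$
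This set has prior measure $O(s)$. By dominated convergence, there is a constant $s_1\in(0,1/4)$ with the following property. For $s\le s_1$, under the prior restricted to $\Omega_{j,s}$, the gap $\Delta_j$ has density at least $(1-\varepsilon)\kappa_j$ on $[s,2s)$.

For $\theta\in\Omega_{j,s}$, let $\theta'=(\theta_{-j},y_j+\varepsilon\Delta_j)\in[0,1]^K$. With $\theta_{-j}$ fixed, this map is affine in $\theta_j$ with slope $-\varepsilon$. Taking preimages therefore increases prior measure by a factor of at most $\max f/(\varepsilon\min f)$. By (14), outside a set of $\nu$-measure $o(s)$, both $(\theta,z)$ and $(\theta',z)$ are $s$-good.

For such a pair, algorithm $z$ satisfies
$$\mathbb P_\theta(N_j\ge T/2)+\mathbb P_{\theta'}(N_j<T/2)\le\frac{4\log^3T}{\varepsilon Ts^2}.$$
The two models differ only at arm $j$, where the divergence is $(1+\varepsilon)^2\Delta_j^2/2$. By (F2) and $\Delta_j<2s$,
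$$\Delta_j\,\mathbb E_\theta[N_j]\ge\frac2{(1+\varepsilon)^2\Delta_j}\Big(\log(T\Delta_j^2)-\log\frac{32\log^3T}\varepsilon\Big).$$

We integrate this bound. The exceptional set loses $o(s)\cdot O(s^{-1}\log T)$, and the second logarithm loses $O(\log\log T)$. Hence, uniformly in $s\in[s_0,s_1]$,
$$\int_{\theta\in\Omega_{j,s},\ \lambda\ge1-\varepsilon}\Delta_j\,\mathbb E_\theta[N_j]\,d\nu\ge\frac{(1-\varepsilon)\kappa_j}{(1+\varepsilon)^2}\big(\Lambda(s)-\Lambda(2s)\big)-o(\log T).$$

*Step 3: summing over scales.* Sum over $j$ and over the $O(\log(1/\rho))$ scales $s=2^ks_0\le s_1$. For each $j$, the sets $\Omega_{j,s}$ are disjoint. By (13),
$$\mathcal B\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2}\,\kappa\big(\Lambda(s_0)-\Lambda(s_1)\big)-o\big(\log(1/\rho)\log T\big).$$
By (12), $\Lambda(s_0)\sim\Lambda(\rho)$, while $\Lambda(s_1)$ and the error term are $o(\Lambda(\rho))$. Letting $\varepsilon\to0$ completes the proof. ∎
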